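# Worst-Case Gradients Explode in Deep Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He initialization keeps the gradient of a deep ReLU network at the scale of a linear model at each fixed input. For sufficiently wide networks this is known to hold at all inputs simultaneously, up to logarithmic factors. We show that it fails when the width is proportional to the input dimension, and we locate the transition. A scalar-output network with input dimension $d$, width $N\ge d$ and depth $N/d\le L\le N^{1/200}$ has Lipschitz constant at least $c\,(Ld/N)^{\gamma}\sqrt d$ with high probability, for an absolute constant $\gamma>0$. Conversely, the Lipschitz constant is at most $\sqrt d$ times a logarithmic factor once $N$ exceeds $Ld$ by a logarithmic factor. The large gradients occur at rare inputs where many layers each amplify the backpropagated signal slightly, and such inputs exist near any prescribed point.

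## 1 Introduction and Main Result

The Lipschitz constant of a network measures its worst-case sensitivity, and it has been studied since the discovery of adversarial examples [S+14]. Under He initialization [H+15], the gradient of a ReLU network at a *fixed* input has norm about $\sqrt d$ whenever the depth $L$ is much smaller than the width $N$ [HN20]. Controlling all inputs at once is harder. Geuchen, Stöger, Telaar and Voigtlaender [G+23] bound the Lipschitz constant with a loss that is exponential in $L$. Buchanan, Gilboa and Wright [BGW21] avoid this loss for very wide networks. Dirksen, Finke, Geuchen, Stöger and Voigtlaender [D+25] show that, for $p\ge2$, the $\ell^p$-Lipschitz constant is $d^{1-1/p}$ up to at most logarithmic factors, provided that $N$ is large enough in terms of both $d$ and $L$. This leaves open whether the width really has to grow with the depth, and what happens in the common situation where $N$ is comparable to $d$.

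We answer the first question and show that the critical width is $Ld$, up to logarithmic factors. In particular, when $N$ is proportional to $d$, the Lipschitz constant grows at least polynomially with depth.

The network is
$$
f(x)=a^\top\sigma(W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))),\qquad W_t=\sqrt{2/N}\,G_t, \tag{1}
$$
where $\sigma(z)_i=\max\{z_i,0\}$. The parameters $G_1\in\mathbb R^{N\times d}$, $G_2,\dots,G_L\in\mathbb R^{N\times N}$ and $a\in\mathbb R^N$ have independent standard Gaussian entries. We write $\mathrm{Lip}_p(f)$ for the Lipschitz constant with respect to the $\ell^p$ norm.

**Theorem 1.1.** *There are absolute constants $c,\gamma,N_0>0$ with the following property. Let $N\ge N_0$, $d\le N$ and $L\le N^{1/200}$. Fix a unit vector $x_0$ and a radius $\rho\in(0,1]$, and suppose that*
$$\kappa:=L\min\{d/N,\rho\}\ge1.$$
*With probability at least $1-e^{-\sqrt N}$, there is a point $x$ with $\|x-x_0\|\le\rho$ at which $f$ is differentiable and $\|\nabla f(x)\|_1\ge c\,\kappa^\gamma d$. In particular, if $L\ge N/d$, then with the same probability*
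$$
\mathrm{Lip}_p(f)\ge c\left(\frac{Ld}{N}\right)^{\gamma}d^{1-1/p}\qquad\text{for all }p\in[2,\infty].
$$

Theorem 3.1 gives the converse: $\mathrm{Lip}_p(f)\le Cd^{1-1/p}\sqrt{\log(eNL/d)}$ whenever $N\ge Ld\log(eNL/d)$. By Theorem 1.1, such a bound is false once $Ld/N$ exceeds a sufficiently large power of $\log L$.

The growth is caused by the nonlinearity. A deep linear network with scalar output and the corresponding normalization has Lipschitz constant about $\sqrt d$ throughout this range. The effect is also distinct from the known growth of the top singular value of the Jacobian [PSG17], which a random output vector does not detect.

The proof starts from a simple calculation. At a fixed input, one layer amplifies the squared norm of the backpropagated vector by $1+\eta$ with probability about $e^{-N\eta^2/4}$. Take $\eta_t=2\gamma/(t+T)$ at layer $t$, with $T\approx N/d$. Then $\sum_t\eta_t$ grows logarithmically while $\sum_t\eta_t^2\le4\gamma^2/T$. A polynomial gain therefore has probability at least about $e^{-\gamma^2d}$, and there are $e^{cd}$ well separated inputs to try.

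This calculation applies equally to linear networks, so everything depends on the correlation between inputs. Two inputs have representations at an angle of order $1/t$ at layer $t$, and they disagree on only that fraction of the neurons. We show that the resulting slow decorrelation of their gradients (compare [B+17]) suffices, even conditionally on both gradients being exceptionally large. The key step is a Hardy-type inequality, which bounds the benefit of correlation by its probabilistic cost across all depth scales at once. We then combine planting [AC08] with Frieze's method of amplifying a weak second moment bound by concentration [Fri90]. The amplification needs stability of the gradient. For this we use the layerwise decomposition and the union bound over sparse changes of activation patterns from Bartlett, Bubeck and Cherapanamjeri [BBC21]; see also [ALS19].

Several questions remain. We do not determine the best exponent $\gamma$, and we do not prove a polynomial upper bound beyond the transition. The exponent $1/200$ is not optimized, and we treat only networks without biases.

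## 2 Proof of Main Theorem

Section 2.1 plants a large gradient at one input. Sections 2.2 and 2.3 bound the correlation between the plantings at two inputs. Section 2.4 transfers the conclusion to a typical network.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote absolute constants that do not depend on $\gamma$. We take $\gamma\le1/60$ sufficiently small, and then $N$ sufficiently large. The hypotheses imply $d\ge N/L$. Set
$$
T=\lceil5\max\{N/d,1/\rho\}\rceil,\qquad \bar t=t+T,\qquad \delta=N^{-2/5},
$$
$$
\eta_t=2\gamma/\bar t\quad(1\le t<L),\qquad\eta_0=\eta_L=0,\qquad\Lambda=\prod_t(1+\eta_t)^{1/2}.
$$
Since $(1+1/\bar t)^{2\gamma}\le1+\eta_t\le1+1/\bar t$ for $1\le t<L$, telescoping gives
$$(\kappa/7)^\gamma\le\Lambda\le\sqrt L. \tag{2}$$

For a unit input $x$, the forward pass is $h_0=u_0=x$ and
$$
h_t=\sigma(W_th_{t-1}),\quad z_t=G_tu_{t-1},\quad u_t=\frac{\sigma(z_t)}{\|\sigma(z_t)\|},\quad D_t=\mathrm{diag}(\mathbf 1\{z_t>0\}).
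$$
We call $D_t$ a mask, and put $J_t=D_tW_t\cdots D_1W_1$ with $J_0=I$. The normalized backward pass is $g_L=a$ and
$$
b_t=\frac{D_tg_t}{\|D_tg_t\|},\qquad g_{t-1}=G_t^\top b_t,\qquad m_t=\sqrt{2/N}\,\|D_tg_t\|.
$$
If a denominator vanishes, the normalized vector is defined to be the first coordinate vector. When $h_L\ne0$ we have $u_t=h_t/\|h_t\|$ and, almost surely, $\nabla f(x)=J_L^\top a=g_0\prod_tm_t$.

The *decoupled network* has Gaussian parameters and masks with independent $\mathrm{Bernoulli}(1/2)$ diagonal entries, independent of the parameters. Its forward pass is $h_t=J_tx$, $u_t=h_t/\|h_t\|$, and its backward pass is defined as above. The next lemma is a form of a known symmetrization [HN20, BBC21], proved in Appendix A.1.

**Lemma 2.1.** *Fix $x$. The network can be coupled to a decoupled network, marked by $\circ$, so that for some diagonal sign matrices $\Sigma_t$ with $\Sigma_0=I$,*
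$$G_t=\Sigma_tG_t^\circ\Sigma_{t-1},\qquad a=\Sigma_La^\circ,\qquad h_t=\Sigma_th_t^\circ,$$
*and $D_t=D_t^\circ$ almost surely when $h_{t-1}\neq0$.*

*In the decoupled network, $g_0,\dots,g_L$ are independent standard Gaussian vectors, independent of the masks. Given these vectors and the masks, the weights are distributed as*
$$G_t=b_tg_{t-1}^\top+(I-b_tb_t^\top)\widetilde G_t, \tag{3}$$
*where the $\widetilde G_t$ are independent standard Gaussian matrices.*

### 2.1 Planting a Large Gradient at a Fixed Input

Define
$$
w(x)=\prod_{t=1}^Lw_t,\qquad w_t=(1+\eta_t)^{-N/2}\exp\left(\frac{\eta_t\|g_t\|^2}{2(1+\eta_t)}\right).
$$
The factor $w_t$ is the likelihood ratio that changes the variance of $g_t$ to $1+\eta_t$. Put
$$v=\mathrm{sign}(g_0)/\sqrt d,\qquad k=2N^{0.9},\qquad B=N^{0.015}.$$
A diagonal matrix $\widetilde D_t$ is *admissible* if its entries lie in $[0,1]$ and it differs from $D_t$ in at most $k$ places. Let $A(x)$ be the event that the following hold for every $1\le t\le L$.

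- **(a)** Both $\|g_t\|^2/N$ and $m_t^2$ are within $\delta$ of $1+\eta_t$, and $|\langle g_t,u_t\rangle|\le\delta\sqrt N$.
- **(b)** $\langle a,J_Lv\rangle\ge\Lambda\sqrt d/4$, $\ \|J_tv\|\le9\Lambda\sqrt{Ld/N}$, and $\|W_tJ_{t-1}v\|_\infty\le\Lambda N^{-0.49}$.
- **(c)** $1/2\le\|h_t\|^2\le4$, and at most $N^{0.9}$ coordinates of $W_th_{t-1}$ have magnitude at most $N^{-0.6}$.
- **(d)** $\|W_t\|\le6$, and $\|\widetilde D_tW_t\cdots\widetilde D_{s+1}W_{s+1}\|\le B$ for all $0\le s<t$ and all admissible masks.

Condition (a) is used in the second moment bound, and the others in the passage to typical networks. The following lemma is proved in Appendix A.2.

**Lemma 2.2.** *We have $1/2\le\mathbb E[w(x)\mathbf 1_{A(x)}]\le1$. On $A(x)$, we have $w(x)\le\exp(\gamma^2d+NL\delta)$.*

### 2.2 Propagation of Overlaps Between Two Inputs

Fix unit inputs $x,x'$ whose angle $\theta_0\in[0,\pi/2]$ satisfies $\sin\theta_0\ge\rho/2$. Primed quantities are computed at $x'$, with the same matrices and with output vector $a'$. We consider two cases: either $a'=a$, and we set $r_{L+1}=1$, or $a'$ is an independent copy of $a$, and we set $r_{L+1}=0$.

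Let $\theta_t\in[0,\pi/2]$ be the angle between $u_t$ and $u_t'$. Choose, as a function of these two vectors, a plane $E_t$ containing them. Let $Q_t$ be its orthogonal projector, and let $Q_t^\perp=I-Q_t$. Choose unit vectors $e_t\perp u_t$ and $e_t'\perp u_t'$ in $E_t$ with
$$u_t'=\cos\theta_t\,u_t+\sin\theta_t\,e_t,\qquad u_t=\cos\theta_t\,u_t'+\sin\theta_t\,e_t'.$$
For $1\le t\le L$, define
$$
\lambda_t=1-\frac{\theta_{t-1}}\pi,\qquad r_t=\langle b_t,b_t'\rangle,\qquad S_t=\frac{\|Q_tg_t\|^2+\|Q_tg_t'\|^2}N.
$$
Here $r_t$ is the overlap of the two backward passes, and $S_t$ is their overlap with the forward passes. We introduce two variables that measure how atypical layer $t$ is.

**The forward deviation.** Let $\mathcal F_t$ be the sigma-field generated by $G_sQ_{s-1}$ for $s\le t$. Given $\mathcal F_{t-1}$, the vectors $z_t$ and $Y_t=G_te_{t-1}$ are independent standard Gaussians. With $\theta=\theta_{t-1}$, we have $z_t'=\cos\theta\,z_t+\sin\theta\,Y_t$. Set
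$$
\alpha=\sqrt{2/N}\,\sigma(z_t),\qquad y=\sqrt{2/N}\,D_tY_t,\qquad q=\frac{\alpha'-\cos\theta\,\alpha}{\sin\theta},
$$
with $q=y$ if $\theta=0$, and define $\alpha',y',q'$ symmetrically. Consider the entries of the Gram matrices of $(\alpha,y,q)$ and $(\alpha',y',q')$, together with $2\operatorname{Tr}(D_tD_t')/N$. Let $\varphi_t$ be the largest absolute deviation of these numbers from their conditional means, truncated at $1$.

The coordinates are conditionally independent, and $|q_i|\le\sqrt{2/N}\,|(Y_t)_i|$. Bernstein's inequality therefore gives $\mathbb P(\varphi_t>s\mid\mathcal F_{t-1})\le Ce^{-cNs^2}$, uniformly in $\theta$. For a small absolute constant $c_0$,
$$\mathbb E[e^{c_0N\varphi_t^2}\mid\mathcal F_{t-1}]\le C. \tag{4}$$

**The backward deviation.** Given $\mathcal F_L$, the matrices $G_tQ_{t-1}^\perp$ are independent standard Gaussian matrices on the spaces $E_{t-1}^\perp$. Let $\mathcal B_L$ be generated by $\mathcal F_L,Q_La,Q_La'$. For $t<L$, let $\mathcal B_t$ be generated by $\mathcal F_L,a,a',G_{t+2},\dots,G_L$. Then $r_{t+1}$ and $S_t$ are $\mathcal B_t$-measurable. Given $\mathcal B_t$, the vectors
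$$\xi=Q_t^\perp g_t,\qquad\xi'=Q_t^\perp g_t'$$
consist, in an orthonormal basis of $E_t^\perp$, of $N-2$ independent pairs of standard Gaussians with correlation $r=r_{t+1}$.

Write $\eta=\eta_t$, and reweight this conditional law by $w_tw_t'$. The variances $1\pm r$ of the coordinates of $(\xi\pm\xi')/\sqrt2$ become $(1+\eta)(1\pm r)/(1\mp\eta r)$. Each pair remains centered Gaussian, with variance and covariance
$$
\frac{(1+\eta)(1+\eta r^2)}{1-\eta^2r^2}\ge1+\eta,\qquad\chi=\frac{(1+\eta)^2r}{1-\eta^2r^2}.
$$
Note that $|\chi|\le(1+3\eta)|r|$. The same Gaussian integral gives
$$
\mathbb E[w_tw_t'\mid\mathcal B_t]\le e^{N\eta S_t/2}(1-\eta^2r^2)^{-(N-2)/2}\le e^{N\Gamma_t},\qquad\Gamma_t:=\eta_t^2r_{t+1}^2+\eta_tS_t.
$$

Let $P$ project onto the span of $Q_t^\perp y$, $Q_t^\perp y'$ and $Q_t^\perp D_tD_t'E_t$. It is $\mathcal F_L$-measurable and has rank at most four. Let $\psi_t$ be the maximum of the following five numbers, truncated at $1$:
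$$
1+\eta-\frac{\|\xi\|^2}N,\qquad1+\eta-\frac{\|\xi'\|^2}N,\qquad\frac{\|P\xi\|}{\sqrt N},\qquad\frac{\|P\xi'\|}{\sqrt N},
$$
$$
\frac{|\langle\xi,D_tD_t'\xi'\rangle-\chi\operatorname{Tr}(Q_t^\perp D_tD_t')|}N.
$$
The reweighted law is Gaussian with bounded covariance. Under it, the Hanson–Wright inequality gives $\mathbb P(\psi_t>s)\le Ce^{-cNs^2}$. After decreasing $c_0$, we obtain
$$\mathbb E[w_tw_t'\,e^{c_0N\psi_t^2-N\Gamma_t}\mid\mathcal B_t]\le C. \tag{5}$$

The next lemma shows that the overlaps follow simple recursions, with errors controlled by these deviations. Put $\varepsilon_t^2=\varphi_t^2+\psi_t^2+\delta$.

**Lemma 2.3.** *On $A(x)\cap A(x')$, for $1\le t\le L$ (and $t\ge2$ in (8)),*
$$\sin^2\theta_t\ge(1-C\varepsilon_t)\,\lambda_t\sin^2\theta_{t-1}, \tag{6}$$
$$S_t\le C\varepsilon_t, \tag{7}$$
$$S_{t-1}\le\tfrac12(1+\lambda_t)S_t+C\varepsilon_t^2, \tag{8}$$
$$|r_t|\le(\lambda_t+3\eta_t)|r_{t+1}|+C\varepsilon_t. \tag{9}$$

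*Proof.* By (a), all the $S_t$ are bounded by a constant. The four inequalities are therefore trivial unless $\varepsilon_t$ is below a small constant, which we now assume. Write $\theta=\theta_{t-1}$ and $\lambda=\lambda_t\ge1/2$.

Take expectations conditionally on $\mathcal F_{t-1}$. We have $\mathbb E\|\alpha\|^2=\mathbb E\|y\|^2=1$ and $\mathbb E\langle\alpha,y\rangle=0$. Gaussian integration by parts in $Y_t$ gives
$$\mathbb E\langle q,y\rangle=2\,\mathbb E\operatorname{Tr}(D_tD_t')/N=\lambda.$$
The arc-cosine formula [CS09] states that $K:=\mathbb E\langle\alpha,\alpha'\rangle=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$. Since $0\le K-\cos\theta\le\theta(1-\cos\theta)/\pi$ and $K\le1$,
$$
1-K^2=\sin^2\theta-(K-\cos\theta)(K+\cos\theta)\ge\lambda\sin^2\theta.
$$
For $\theta>0$ this says that $\mathbb E\|q\|^2-(\mathbb E\langle q,\alpha\rangle)^2\ge\lambda$. Hence the component $q^\perp$ of $q$ orthogonal to $\alpha$ satisfies
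$$\|q^\perp\|^2\ge\lambda-C\varphi_t,\qquad|\langle q^\perp,y\rangle|\le\lambda+C\varphi_t.$$
Now $\sin\theta_t\,e_t=\sin\theta\,q^\perp/\|\alpha'\|$. This proves (6), and also
$$\langle e_t,y\rangle^2\le\lambda+C\varphi_t. \tag{10}$$
If $\theta=0$, then (6) is trivial and (10) follows from $\|y\|^2\le1+\varphi_t$.

By (a), $\|Q_tg_t\|^2/N=(\|g_t\|^2-\|\xi\|^2)/N\le\delta+\psi_t$. Adding the primed inequality proves (7).

For (8), put $s_t=\langle g_t,e_t\rangle/\sqrt N$. By (a), $s_t^2\le\|Q_tg_t\|^2/N\le s_t^2+\delta^2$. The backward recursion gives $s_{t-1}=\langle g_t,y\rangle/(m_t\sqrt N)$. Let $\mu=|\langle e_t,y\rangle|$ and $\nu=\|Q_t^\perp y\|$. Decomposing $y$ along $u_t$, $e_t$ and $E_t^\perp$ yields
$$|s_{t-1}|\le\mu|s_t|+\nu\psi_t+C\delta.$$
By Cauchy–Schwarz,
$$s_{t-1}^2\le(\mu^2+\nu^2/2)(s_t^2+2\psi_t^2)+C\delta.$$
From (10) and $\mu^2+\nu^2\le1+\varphi_t$, the first factor is at most $(1+\lambda)/2+C\varphi_t$. Also $\varphi_ts_t^2\le C\varepsilon_t^2$ by (7). Adding the primed inequality proves (8).

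Finally, $r_t=2\langle g_t,D_tD_t'g_t'\rangle/(Nm_tm_t')$, where $m_tm_t'\ge1-\delta$. Substitute $g_t=\xi+Q_tg_t$ and $g_t'=\xi'+Q_tg_t'$. The term containing both $\xi$ and $\xi'$ satisfies
$$\tfrac2N|\langle\xi,D_tD_t'\xi'\rangle|\le|\chi|(\lambda+\varphi_t)+2\psi_t.$$
The two mixed terms contribute at most $C\psi_t$, by the definition of $P$. The remaining term contributes at most $CS_t$. Together with (7), this proves (9). ∎

### 2.3 Bounding the Second Moment

By (5), correlation between the two inputs can increase the second moment by $\exp(N\sum_t\Gamma_t)$. We now show that the deviations needed to create this correlation cost more than that, apart from a term due to the shared output vector.

**Lemma 2.4.** *For $x,x'$ as in Section 2.2 and an absolute constant $C_1$,*
$$
\mathbb E\big[w(x)w(x')\mathbf 1_{A(x)\cap A(x')}\big]\le\exp\left(CNL\delta+C_1\gamma\,r_{L+1}^2\frac NL\right).
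$$

*Proof.* Put $\mathcal E=S_L+\sum_{t=1}^L\varepsilon_t^2$. Apply (5) for $t=1,\dots,L$, in that order. Then use $\mathbb E[e^{c_0NS_L}\mid\mathcal F_L]\le C$, which holds for small $c_0$ because $NS_L$ is a sum of two $\chi^2_2$ variables. Finally apply (4) for $t=L,\dots,1$. This gives
$$
\mathbb E\Big[w(x)w(x')\exp\Big(c_0N(\mathcal E-L\delta)-N\sum_t\Gamma_t\Big)\Big]\le C^{2L+1}. \tag{11}
$$

**Claim 2.5.** *On $A(x)\cap A(x')$,*
$$\sum_{t=1}^L\left(\frac{r_{t+1}^2}{\bar t^{\,2}}+\frac{S_t}{\bar t}\right)\le C\left(\mathcal E+\frac{r_{L+1}^2}L\right).$$

*Proof of the claim.* Let $c_1$ be a small constant. Let $t_*$ be the largest $t\in\{1,\dots,L\}$ with $\bar t\,\mathcal E\le c_1$, or $0$ if there is none.

If $t_*<L$, then $1/(t_*+1+T)\le C\mathcal E$, so $\sum_{t>t_*}\bar t^{\,-2}\le C\mathcal E$. By $|r_{t+1}|\le1$, (7) and Cauchy–Schwarz, the terms with $t>t_*$ contribute at most $C\mathcal E$.

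For the other terms, note that $\sum_{t\le t_*}\varepsilon_t\le\sqrt{t_*\mathcal E}\le\sqrt{c_1}$. Put $\tau_t=\sin\theta_t$. We have $\lambda_t\ge1-\tau_{t-1}/2$, and convexity gives $(1-\tau/2)^{-1/2}\le1+0.42\tau$ on $[0,1]$. For $t\le t_*$, inequality (6) therefore implies
$$1/\tau_t\le(1-C\varepsilon_t)^{-1/2}(1/\tau_{t-1}+0.42).$$
If $c_1$ is small enough, iterating gives $1/\tau_t\le1.01(2/\rho+0.42t)\le0.43\,\bar t$. Since $\theta_{t-1}\ge\tau_{t-1}$,
$$\lambda_t\le1-0.7/\bar t\qquad(1\le t\le t_*). \tag{12}$$

Iterating (8) down from $L$ shows that $S_t\le C\mathcal E$ for every $t$. For $2\le t\le t_*$, inequalities (8) and (12) give $0.35\,S_t/\bar t\le S_t-S_{t-1}+C\varepsilon_t^2$. Summing yields $\sum_{t\le t_*}S_t/\bar t\le C\mathcal E$.

For $t\le t_*$, inequalities (9) and (12) give $|r_t|\le(1-0.6/\bar t)|r_{t+1}|+C\varepsilon_t$. Put $V_t=r_t^2/\bar t$. Use $(X+Y)^2\le(1+s)X^2+(1+1/s)Y^2$ with $s=0.1/\bar t$ to obtain
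$$
V_t\le\Big(1+\frac1{\bar t}\Big)\Big(1+\frac{0.1}{\bar t}\Big)\Big(1-\frac{0.6}{\bar t}\Big)^2V_{t+1}+C\varepsilon_t^2\le\Big(1-\frac{0.05}{\bar t}\Big)V_{t+1}+C\varepsilon_t^2.
$$
Summing yields $\sum_{t\le t_*}r_{t+1}^2/\bar t^{\,2}\le C(V_{t_*+1}+\mathcal E)$. If $t_*<L$, then $V_{t_*+1}\le C\mathcal E$. If $t_*=L$, then $V_{t_*+1}\le r_{L+1}^2/L$. This proves the claim.

Since $\eta_t\le2\gamma/\bar t$, the claim gives $\sum_t\Gamma_t\le C_1\gamma(\mathcal E+r_{L+1}^2/L)$ on $A(x)\cap A(x')$. Take $\gamma\le c_0/C_1$ and restrict the expectation in (11) to this event. The factor $C^{2L+1}$ is absorbed by $e^{CNL\delta}$. ∎

### 2.4 From Rare Networks to Typical Networks

Lemma 2.4 produces a large gradient with a small probability. To amplify it, we need the planted directional derivative to survive a perturbation of the weights. The next lemma is proved in Appendix A.3.

**Lemma 2.6.** *Suppose that $A(x)$ holds for parameters $(G^*,a^*)$, with direction $v$. If $\|W_t-W_t^*\|\le N^{-0.19}$ for all $t$, then $h_L\ne0$ and $\|(J_L-J_L^*)v\|\le\Lambda N^{-0.01}$.*

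*Proof of Theorem 1.1.* Take a maximal family of unit vectors $\omega\perp x_0$ with pairwise inner products at most $1/2$. By Fact C.3, it has $M\ge e^{(d-1)/8}$ members. Let $\mathcal X$ consist of the normalizations of the points $x_0+\rho\omega$. Distinct points of $\mathcal X$ have inner product in $[0,1-\rho^2/4]$, so Section 2.2 applies to every pair.

Write $G=(G_1,\dots,G_L)$, and define
$$Z(G,a)=\frac1M\sum_{x\in\mathcal X}w(x)\mathbf 1_{A(x)},\qquad\bar Z(G)=\mathbb E_aZ(G,a).$$
Let $\Delta=CNL\delta=CLN^{3/5}$, with $C$ large. Lemmas 2.2 and 2.4 give
$$
\mathbb E\bar Z\ge\tfrac12,\qquad\mathbb E\bar Z^2\le e^\Delta,\qquad\mathbb EZ^2\le e^{\Delta+C_1\gamma N/L}.
$$
The second bound uses independent output vectors, and the third uses equal ones. In both, the terms with $x=x'$ contribute at most $M^{-1}e^{\gamma^2d+NL\delta}\le e^{NL\delta}$.

The Paley–Zygmund inequality gives $\mathbb P(\bar Z\ge1/4)\ge e^{-\Delta}/16$. By Markov's inequality, there is therefore a set $\mathcal G$ of probability at least $e^{-\Delta}/32$ on which
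$$\bar Z\ge1/4\qquad\text{and}\qquad\mathbb E_aZ^2\le32e^{2\Delta+C_1\gamma N/L}.$$
Since $\Delta=o(N/L)$, Cauchy–Schwarz shows that every $G^*\in\mathcal G$ satisfies
$$\mathbb P_a(Z(G^*,a)>0)\ge e^{-2C_1\gamma N/L}. \tag{13}$$

We apply Fact C.2 twice. First, with probability at least $1-e^{-\Delta}$, the tuple $G$ is within Frobenius distance $C\sqrt\Delta$ of some $G^*\in\mathcal G$. In that case
$$\|W_t-W_t^*\|\le C\sqrt L\,N^{-0.2}\le N^{-0.19}.$$
Fix such $G$ and $G^*$. Second, by (13), with probability at least $1-e^{-2C_1\gamma N/L}$ over $a$, there is a vector $a^*$ with
$$\|a-a^*\|\le3\sqrt{2C_1\gamma N/L}\qquad\text{and}\qquad Z(G^*,a^*)>0.$$

Choose $x\in\mathcal X$ for which $A(x)$ holds at $(G^*,a^*)$, and let $v$ be its direction. By (a), $\|a\|\le2\sqrt N\le2\sqrt{Ld}$. Condition (b) and Lemma 2.6 give
$$
\begin{aligned}
\langle a,J_Lv\rangle&\ge\langle a^*,J_L^*v\rangle-\|a-a^*\|\,\|J_L^*v\|-\|a\|\,\|(J_L-J_L^*)v\|\\
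&\ge\Lambda\sqrt d\left(\tfrac14-27\sqrt{2C_1\gamma}-2\sqrt L\,N^{-0.01}\right)\ge\Lambda\sqrt d/8,
\end{aligned}
$$
provided that $\gamma$ is small enough.

Almost surely, no preactivation vanishes at any point of $\mathcal X$ with $h_L\neq0$. So $f$ is differentiable at $x$, with gradient $J_L^\top a$. Since $\|v\|_\infty\le d^{-1/2}$, we get $\|\nabla f(x)\|_1\ge\Lambda d/8$. By homogeneity, the gradient is the same at the corresponding point $x_0+\rho\omega$. The failure probabilities sum to at most $e^{-\sqrt N}$, and (2) proves the first assertion.

For the second assertion, take $\rho=1$. The norm of $\nabla f(x)$ dual to $\ell^p$ is at least $d^{-1/p}\|\nabla f(x)\|_1$. ∎

## 3 The Impact of Width

Theorem 1.1 requires $N\le Ld$. The next result shows that this is necessary for polynomial growth, up to a logarithmic factor. It holds at every depth.

**Theorem 3.1.** *Let $d\le N$, $L\ge1$ and $H=d\log(eNL/d)$. With probability at least $1-2e^{-H}$, for all $p\in[2,\infty]$,*
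$$\mathrm{Lip}_p(f)\le C\,d^{1-1/p}\sqrt{\log(eNL/d)}\;\exp\left(C\sqrt{LH/N}\right).$$

To compare the two theorems, let $N/d\to\infty$ and $L=(N/d)^\beta\le N^{1/200}$ for a fixed $\beta>0$. With high probability, $\mathrm{Lip}_p(f)/d^{1-1/p}$ is at most $(N/d)^{o(1)}$ if $\beta\le1$, and at least $c(N/d)^{\gamma(\beta-1)}$ if $\beta>1$.

The proof, in Appendix B, is a union bound over activation patterns. It applies Wendel's sign argument [Wen62] to all $NL$ neurons at once.

## A Deferred Proofs from Section 2

### A.1 Proof of Lemma 2.1

Start from the decoupled network and set
$$(\Sigma_t)_{ii}=\big(2(D_t^\circ)_{ii}-1\big)\,\mathrm{sign}\big((W_t^\circ h_{t-1}^\circ)_i\big),\qquad\mathrm{sign}(0)=1.$$
Given the decoupled parameters and the earlier masks, $\Sigma_t$ is uniform. The sign matrices are thus independent of those parameters, and the parameters $(G,a)$ in the statement are standard Gaussian.

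Suppose that $h_{t-1}=\Sigma_{t-1}h_{t-1}^\circ$. Then the $i$th coordinate of $W_th_{t-1}$ equals $(2(D_t^\circ)_{ii}-1)\,|(W_t^\circ h_{t-1}^\circ)_i|$. The assertions about $h_t$ and $D_t$ follow by induction.

In the decoupled network, the unit vector $b_t$ depends only on the masks, on $a$, and on $G_{t+1},\dots,G_L$. Given these, $G_t^\top b_t$ is standard Gaussian and independent of $(I-b_tb_t^\top)G_t$. Applying this for $t=L,\dots,1$ proves the remaining assertions. ∎

### A.2 Proof of Lemma 2.2

By (a), $\log w_t\le N\eta_t^2/4+N\delta$. Since $\sum_t\eta_t^2\le4\gamma^2/T\le4\gamma^2d/N$, the pointwise bound follows.

The weight $w(x)$ and conditions (a)–(d) are invariant under the sign changes of Lemma 2.1. Condition (c) excludes vanishing hidden vectors in both networks. Hence $\mathbb E[w(x)\mathbf 1_{A(x)}]$ is the probability of $A(x)$ in the following planted model. The masks are independent Bernoulli matrices, the vectors $g_t\sim\mathcal N(0,(1+\eta_t)I)$ are independent, and the weights are given by (3). We show that this probability is $1-o(1)$.

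With probability $1-o(1)$, the first two requirements of (a) hold for all $t$, and
$$
|2\operatorname{Tr}D_t/N-1|\le\delta,\qquad\|g_t\|_\infty\le\log N,\qquad|\langle g_0,x\rangle|\le\log N,
$$
$$
\sqrt d/2\le\langle g_0,v\rangle\le\|g_0\|\le2\sqrt d.
$$
Condition on masks and vectors with these properties. Then $\|b_t\|_\infty\le2N^{-1/2}\log N$. Since $L\delta=o(1)$, every product of consecutive $m_t$ is at most $2\Lambda$, and $\prod_{t=1}^Lm_t\ge\Lambda/2$. By (3) and Fact C.1, all $\|W_t\|\le6$ with probability $1-o(1)$.

Fix a starting layer $s$, a unit vector $p_s$, and admissible masks with entries in $\{0,1\}$. Define $p_t=\widetilde D_tW_tp_{t-1}$ and $\beta_t=\langle g_t,p_t\rangle$. By (3),
$$
W_tp_{t-1}=\sqrt{2/N}\,\big(\beta_{t-1}b_t+\|p_{t-1}\|\,\Pi_t\zeta_t\big),\qquad\Pi_t=I-b_tb_t^\top, \tag{14}
$$
where the $\zeta_t$ are independent standard Gaussian vectors.

**Conditions (a)–(c).** Take $s=0$ and $\widetilde D_t=D_t$. With probability $1-o(1)$, for all $t$,
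$$\big|2\|D_t\Pi_t\zeta_t\|^2/N-1\big|\le2\delta,\qquad\|\zeta_t\|_\infty\le\log N,\qquad|\langle b_t,\zeta_t\rangle|\le\log N.$$
Since $D_tb_t=b_t$, equation (14) gives
$$\beta_t=m_t\beta_{t-1},\qquad\|p_t\|^2=\tfrac2N\beta_{t-1}^2+\tfrac2N\|D_t\Pi_t\zeta_t\|^2\,\|p_{t-1}\|^2.$$
Consequently,
$$|\beta_t|\le2\Lambda|\beta_0|,\qquad\tfrac12\le\|p_t\|^2\le2+16L\Lambda^2\beta_0^2/N.$$

For $p_0=v$, we have $\langle a,J_Lv\rangle=\beta_L\ge\Lambda\sqrt d/4$ and $\|p_t\|\le9\Lambda\sqrt{Ld/N}$. By (14), $\|W_tp_{t-1}\|_\infty\le C\Lambda\sqrt{L/N}\log N$. This proves (b).

For $p_0=x$, we get $1/2\le\|h_t\|^2\le4$ and $|\langle g_t,u_t\rangle|\le3\Lambda\log N$, which completes (a). By (14), a coordinate $i$ of $W_th_{t-1}$ can have magnitude at most $N^{-0.6}$ only if $|(\zeta_t)_i|\le1.1N^{-0.1}$. The latter event has probability at most $0.9N^{-0.1}$, so a Chernoff bound completes (c).

**Condition (d).** For general $s$ and masks, we have $\sqrt{2\operatorname{Tr}\widetilde D_t/N}\le1+1/(2L)$. Gaussian concentration gives $\sqrt{2/N}\,\|\widetilde D_t\Pi_t\zeta_t\|\le1+1/L$ for all $t$, except with probability $Le^{-N/(16L^2)}$. When this holds and all $\|W_t\|\le6$,
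$$
\|p_t\|\le(1+1/L)\|p_{t-1}\|+\sqrt{2/N}\,|\beta_{t-1}|,
$$
$$
|\beta_t-m_t\beta_{t-1}|=|\langle(\widetilde D_t-D_t)g_t,W_tp_{t-1}\rangle|\le6\sqrt k\,(\log N)\,\|p_{t-1}\|.
$$
Let $R=\max_t\|p_t\|$. Since $|\beta_s|\le2\sqrt N$, these inequalities imply
$$R\le C\Lambda L+C\Lambda L^2\sqrt{k/N}\,(\log N)\,R.$$
The coefficient of $R$ on the right is $o(1)$, so $R\le C\Lambda L$.

Split the coordinates of layer $s$ into at most $200L^2$ groups, each of size at most $N/(100L^2)$. In each group, take a $1/2$-net of the unit sphere with at most $5^{N/(100L^2)}$ points. There are at most $(N+1)^{kL}=e^{o(N/L^2)}$ choices of admissible masks with entries in $\{0,1\}$. We may therefore take a union bound over $s$, the masks and the nets. It shows that all the corresponding products have norm at most $C\Lambda L^2\le B$, with probability $1-o(1)$.

A product is affine in each mask separately. So the bound extends to admissible masks with entries in $[0,1]$. ∎

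### A.3 Proof of Lemma 2.6

Put $\epsilon=N^{-0.19}$. Admissibility refers to the masks $D_t^*$. We first observe that every product in (d), with the weights $W_t$ in place of $W_t^*$, has norm at most $2B$. Indeed, telescoping and induction on the length bound the difference between the two products by $L\cdot B\cdot\epsilon\cdot2B\le B$.

Next we show by induction that $D_t$ is admissible and that $\|h_t-h_t^*\|\le4LB\epsilon$. Given these statements for the earlier layers,
$$\|W_th_{t-1}-W_t^*h_{t-1}^*\|\le28LB\epsilon+2\epsilon\le N^{-0.15}.$$
By (c), at most $N^{0.9}+N^{-0.3}/N^{-1.2}=k$ neurons of layer $t$ change state. Thus $D_t$ is admissible, and
$$h_t-h_t^*=\overline D_tW_t(h_{t-1}-h_{t-1}^*)+\overline D_t(W_t-W_t^*)h_{t-1}^*,$$
where the diagonal matrix $\overline D_t$ of secant slopes of $\sigma$ is also admissible. Unrolling this recursion gives $\|h_t-h_t^*\|\le L\cdot2B\cdot2\epsilon$, which completes the induction. In particular, $h_L\ne0$.

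Finally,
$$
J_L-J_L^*=\sum_{t=1}^L(D_LW_L\cdots D_{t+1}W_{t+1})\big[D_t(W_t-W_t^*)+(D_t-D_t^*)W_t^*\big]J_{t-1}^*.
$$
Applying this to $v$ and using (b),
$$
\|(J_L-J_L^*)v\|\le2LB\big(9\epsilon\Lambda\sqrt L+\sqrt k\,\Lambda N^{-0.49}\big)\le C\Lambda N^{-0.02}\le\Lambda N^{-0.01}.\qquad∎
$$

## B Proof of Theorem 3.1

For a deterministic sequence $D=(D_1,\dots,D_L)$ of masks with entries in $\{0,1\}$, define
$$
\nabla^D=W_1^\top D_1\cdots W_L^\top D_La,\qquad\ell^D_{t,i}(x)=(W_tD_{t-1}W_{t-1}\cdots D_1W_1x)_i.
$$
Say that $D$ is *realized* if some $x$ satisfies $(2(D_t)_{ii}-1)\,\ell^D_{t,i}(x)>0$ for all $t$ and $i$. The function $f$ is continuous and piecewise linear. Almost surely, its gradient at almost every point is either zero or $\nabla^D$ for a realized $D$.

Fix $D$. Replace $W_t$ by $\Sigma_tW_t\Sigma_{t-1}$ and $a$ by $\Sigma_La$, where $\Sigma_0=I$ and the other $\Sigma_t$ are independent uniform diagonal sign matrices. This preserves the law of the parameters and leaves $\nabla^D$ unchanged. It multiplies the $NL$ linear forms $\ell^D_{t,i}$ by independent signs. By Fact C.3, at most $e^H$ of the $2^{NL}$ choices of signs make $D$ realized. For every $R>0$, it follows that
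$$
\mathbb P(\mathrm{Lip}_2(f)>R)\le e^H\,2^{-NL}\sum_D\mathbb P(\|\nabla^D\|>R)=e^H\,\mathbb P\Big(\|g_0\|\prod_tm_t>R\Big),
$$
where the last probability refers to the decoupled network.

In that network the $m_t$ are independent. For $0\le s\le N/8$,
$$
\mathbb Em_t^{2s}\le\mathbb Ee^{s(m_t^2-1)}=e^{-s}\left(\tfrac12+\tfrac12(1-4s/N)^{-1/2}\right)^N\le e^{Cs^2/N}.
$$
Since $H\le NL$, we may take $s=\sqrt{HN/L}/8$. Markov's inequality gives $\prod_tm_t\le\exp(C\sqrt{LH/N})$, except with probability $e^{-2H}$. Since $H\ge d$, we also have $\|g_0\|\le C\sqrt H$, except with probability $e^{-2H}$. This proves the case $p=2$. The general case follows from $\mathrm{Lip}_p(f)\le d^{1/2-1/p}\,\mathrm{Lip}_2(f)$. ∎

## C Standard Results

The concentration inequalities below can be found in [Ver18].

**Fact C.1.**

- (Bernstein) An average of $N$ independent centered variables with bounded subexponential norms exceeds $s\in[0,1]$ in magnitude with probability at most $2e^{-cNs^2}$.
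- (Hanson–Wright) The same bound holds for $(X^\top MX-\operatorname{Tr}M)/N$, where $X$ is standard Gaussian of dimension at most $2N$ and $\|M\|\le C$.
- A standard Gaussian matrix with at most $N$ rows and columns has norm at most $2.1\sqrt N$ with probability at least $1-e^{-cN}$.

**Fact C.2.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. Apply this to the distance from a set of Gaussian measure at least $e^{-u}$, and to its negative. It follows that a standard Gaussian vector lies within distance $3\sqrt u$ of a point of that set with probability at least $1-e^{-u}$.

**Fact C.3.** On the unit sphere of $\mathbb R^n$, a cap $\{\omega:\langle\omega,\omega_0\rangle\ge1/2\}$ has normalized measure at most $e^{-n/8}$. Any $m\ge d$ linear forms on $\mathbb R^d$ realize at most $\sum_{j\le d}\binom mj\le(em/d)^d$ strict sign patterns.
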